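# Least Squares Regression Diverges at Every Kink of Its Training Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of least squares can diverge away from the interpolation point, and even in the under-parameterized regime. Existing explanations of such peaks treat particular Gaussian models. We show that the training error forces them for every data distribution. With exponentially high probability, the risk of any least squares solution is asymptotically at least the sample size times the curvature of the training error curve. Every kink of that curve is a pole of the risk, with a residue that we bound sharply. If no hyperplane carries almost all of the data, a kink always exists, and the last one is under-parameterized exactly when the training error at $n=d$ does not vanish. For a large class of distributions, we also determine the smallest risk compatible with a given training curve. It is the average of the classical double descent curves against the second derivative of the training error.

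## 1 Introduction

This paper gives a rule, valid for all data distributions, for sample sizes at which least squares must fail. The usual account of double descent places the peak of the risk where the number of data points $n$ equals the number of parameters $d$ [1, 2]. For data in general position, a peak at this point is unavoidable [3].

Li and Sonthalia [4] showed that this account is incomplete. In one of their examples, a fraction $\pi_1$ of the data is isotropic Gaussian and the rest lies on a line. The risk then diverges at the under-parameterized aspect ratio $c:=d/n=\pi_1$, and nothing happens at $c=1$. They trace this peak to the Stieltjes transform of the sample spectrum at zero, and they examine whether the training error signals the location of a peak. They also remark that under-parameterized peaks appear confined to special cases.

For a general distribution, the Stieltjes transform has no known formula. We show that it can still be bounded sharply, *using only the training error as a function of the sample size.*

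**Contributions.** Let $t=n/d=1/c$, and let $\mathcal L(t)$ be the limit of the expected residual sum of squares divided by $d$. The noise has unit variance.

- **Curvature forces risk.** For every distribution, the risk is at least $t$ times the second difference quotient of $\mathcal L$, at every scale (Theorem 1).
- **Kinks are poles.** If the slope of $\mathcal L$ jumps by $\kappa$ at $t_0$, then the risk is at least $(\kappa-o(1))\,t_0/|t-t_0|$ on both sides of $t_0$ (Theorem 2).
- **When the peak is under-parameterized.** If every hyperplane misses a fixed fraction of the data, then the risk has a last pole and is non-increasing after it. This pole is under-parameterized if and only if $\mathcal L(1)>0$ (Theorem 3).
- **The best possible risk curve.** For a class that includes all finite mixtures of densities on subspaces, the risk is at least $\int \frac{\min(t,\zeta)}{|t-\zeta|}\,\mathcal L''(d\zeta)$. This is attained for every training curve (Theorem 4). The variance in the mixture example of [4] is a case of equality.
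- **Ridge and arbitrary targets.** A similar inequality holds for ridge regression with no model for the labels (Theorem 5).

**Organization.** Section 2 reviews prior work. Section 3 sets up the model and interprets the training curve. Section 4 contains Theorems 1–3, Section 5 finds the best risk curve, and Section 6 treats ridge regression. All proofs are in Appendix A.

## 2 Prior Work on Double Descent

For isotropic Gaussian data with unit noise, the variance of the minimum norm estimator converges to
$$
\frac{\min(t,1)}{|t-1|}, \tag{1}
$$
see [2]. Three lines of work go beyond this model.

1. **Universal lower bounds.** Mourtada [5] proved the bound $d/(n-d+1)$ for $n\ge d$, and Holzmüller [3] proved the bound $n/(d-n+1)$ for $n\le d$. These are the results closest to ours. They concern the expected risk and require the data matrix to have full rank almost surely. Hence they only detect the peak at $c=1$. Muthukumar et al. [6] bound the error of every interpolator under further assumptions on the features.
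2. **Other peak locations.** Anisotropic or specially designed features can add peaks in the over-parameterized regime [7, 8]. Under-parameterized peaks are constructed in [4]. More recently, Huang et al. [9] studied Gaussian data whose covariances are singular and share an eigenbasis. They locate the peaks through maximum matchings in the variance profile. Moisescu-Pareja and Dohmatob [10] find multiple descent for Gaussian mixtures.
3. **General mechanisms.** Curth et al. [11] explain peaks through effective parameter counts. Kim [12] explains them through the replicon eigenvalue, using a replica calculation for Gaussian features.

**Table 1.** Results on the location of divergences.

| Data | Type of result | Location | Reference |
|---|---|---|---|
| General position | Lower bound in expectation | $c=1$ | [3, 5] |
| Gaussian mixed with a line | Limiting risk | $c=\pi_1$ | [4] |
| Gaussian, commuting covariances | Deterministic equivalent | Set by maximum matchings | [9] |
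| Arbitrary | Sharp lower bound, with high probability | Every kink of the training error | This paper |

**Ideas we use.** The reduction to whitened data comes from [3, 6]. Leverage scores were used for $n\ge d$ in [5], and distances to the span for $n\le d$ in [3]. In coding theory, increments of the expected rank are studied as EXIT functions [13]. Our main new step compares the whole distributions of the leverages and distances with the second derivative of the training error.

## 3 The Training Error Records When Test Points Enter the Span

### 3.1 Model Assumptions

For each $d$, let $x_0,x_1,x_2,\ldots$ be I.I.D. vectors in $\mathbb R^d$ with finite second moment $\Sigma=\mathbb E[x_0x_0^T]$. The test point is $x_0$, and the training data is $X_n=[x_1\ \cdots\ x_n]$. The targets are $y_i=\beta^Tx_i+\xi_i$. The $\xi_i$ have mean zero and variance one, and are independent of each other and of the inputs. For noise variance $\sigma^2$, the training error and our lower bounds are multiplied by $\sigma^2$.

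Let $\hat\beta_n$ be *any* measurable choice of minimizer of $\|y-X_n^T\hat\beta\|^2$. The excess risk and the training error are
$$
R_n=\mathbb E\big[(x_0^T(\hat\beta_n-\beta))^2\mid X_n\big],\qquad L_n=\mathbb E\|y-X_n^T\hat\beta_n\|^2 .
$$
Let $S_n=\operatorname{span}(x_1,\ldots,x_n)$ and $r_n=\dim S_n$. The residual is the projection of the noise onto a space of dimension $n-r_n$, so $L_n=n-\mathbb E r_n$.

**Definition 1.** The **entry time** of the test point is $\tau=\min\{n\ge0: x_0\in S_n\}$.

Since $\mathbb E[r_{n+1}-r_n]=\mathbb P(\tau>n)$, we have
$$
\mathbb E r_n=\mathbb E\min(\tau,n),\qquad L_n=\mathbb E(n-\tau)_+,\qquad L_{n+1}-2L_n+L_{n-1}=\mathbb P(\tau=n). \tag{2}
$$
Thus *the second difference of the training error is the law of the entry time.* Also $\mathbb E\tau\le d$, so $\tau/d$ is tight. Every sequence of distributions therefore satisfies the next assumption along a subsequence.

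> **Assumption 1 (A limiting training curve exists).** As $d\to\infty$, $\tau/d$ converges in law to a random variable $T$.

We make this assumption in Sections 3–5 and write $\nu$ for the law of $T$. Then $\mathbb ET\le1$, and
$$
L_{\lfloor td\rfloor}/d\ \to\ \mathcal L(t):=\mathbb E(t-T)_+,\qquad \mathcal L''=\nu .
$$
A **kink of size $\kappa$** at $t_0>0$ is a jump of size $\kappa>0$ in the slope of $\mathcal L$. Equivalently, $\nu(\{t_0\})=\kappa$.

### 3.2 Measuring the Risk

Bounds on $\mathbb ER_n$ would say little here. In the mixture example of [4], $\mathbb ER_n=\infty$ for all $n\ge d$, because the sample may contain exactly $d-1$ Gaussian points. We therefore bound the risk of all but exponentially unlikely training sets.

**Definition 2.** For $t>0$, the **limiting lower risk** $\mathcal R(t)\in[0,\infty]$ is the supremum of the numbers $b$ with the following property. For every sequence with $n/d\to t$, there is an $\eta>0$ such that $\mathbb P(R_n\le b)\le e^{-\eta d}$ for all large $d$.

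If $R_n$ has a limit in probability, that limit is at least $\mathcal R(t)$. If $\mathcal R(t)=\infty$, then $R_n\to\infty$ in probability.

## 4 Kinks in the Training Error Are Poles of the Risk

### 4.1 Two Bounds for Arbitrary Data

**Theorem 1 (Curvature Bound).** For all $0<h\le t$,
$$
\mathcal R(t)\ \ge\ t\cdot\frac{\mathcal L(t+h)-2\mathcal L(t)+\mathcal L(t-h)}{h^2}.
$$

The constant cannot be improved. For Gaussian data and $h=t>1$, the right side is $1/t$, while (1) equals $1/(t-1)$. Their ratio tends to one as $t\to\infty$.

Theorem 1 already gives a divergence at each kink. The next theorem gives the optimal rate, including the constant.

**Theorem 2 (Every Kink Is a Pole).** If $\mathcal L$ has a kink of size $\kappa$ at $t_0>0$, then $\mathcal R(t_0)=\infty$ and
$$
\liminf_{t\to t_0,\ t\ne t_0}\ |t-t_0|\,\mathcal R(t)\ \ge\ \kappa t_0 .
$$

Theorem 4 shows that the residue $\kappa t_0$ is attained.

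*Sketch.* Just before the kink, a fraction $\kappa$ of the test points is about to enter the span. The remaining components of these points must fit into few dimensions, so the points are close to the span. Just after the kink, the corresponding training points satisfy few linear relations, so their leverages are close to one. Both effects amplify the noise. A regularized Stieltjes transform converts these statements into bounds that hold with high probability.

### 4.2 When Is the Last Peak Under-Parameterized?

A kink need not exist. If $x_0$ is uniform on the standard basis, then $\mathcal L(t)=t-1+e^{-t}$ is smooth. With $\beta=0$, the minimum norm estimator then has $R_n\le1$ for all $n$. In this example a single hyperplane carries almost all of the data. Excluding that possibility is enough to force a kink.

> **Assumption 2 (No hyperplane carries almost all of the data).** There is a $\delta>0$, independent of $d$, such that $\mathbb P(u^Tx_0\ne0)\ge\delta$ for every $u\neq0$.

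This holds if a fraction $\delta$ of the data has a density. By Cauchy–Schwarz, it also holds if $\Sigma$ is invertible and $\mathbb E(u^Tx_0)^4\le\delta^{-1}(u^T\Sigma u)^2$ for all $u$. General position, as assumed in [3], is the case $\delta=1$.

**Theorem 3 (The Last Peak).** Under Assumption 2, let $t_*=\min\{t:\mathcal L(t)=t-1\}$. Then $1\le t_*\le1/\delta$, and the following hold.

1. We have $\mathcal R(t_*)=\infty$ and $\liminf_{t\to t_*,\,t\ne t_*}|t-t_*|\,\mathcal R(t)\ge\delta t_*$.
2. For each $t>t_*$, with probability tending to one, $R_n$ is non-increasing over all $n\ge td$.
3. We have $\mathcal L(1)\le t_*-1\le\mathcal L(1)/\delta$.

In particular, if $\mathcal L(1)>0$, then the risk has a pole at the under-parameterized ratio $c=1/t_*<1$. If $\mathcal L(1)=0$, then the last pole is at $c=1$, and the risk is monotone after it in the sense of part 2.

For every subspace $U$, we have $n-r_n\ge\#\{i\le n:x_i\in U\}-\dim U$. Hence
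$$
L_n\ \ge\ n\,\mathbb P(x_0\in U)-\dim U. \tag{3}
$$
So, under Assumption 2, *an under-parameterized pole occurs whenever the probability of some subspace exceeds its share $\dim U/d$ by a fixed amount.*

**Connection to Prior Double Descent Theory.** Prior theory places the peak where the training error leaves zero. For data in general position, that point is also the only kink. Theorem 2 shows that a kink forces a divergence even where the training error is already positive.

## 5 The Smallest Risk Compatible with a Training Curve

Theorem 2 describes the risk near one kink. We now combine the contributions of the whole training curve.

**Definition 3.** Let $\tau'$ be the first $n$ such that $x_0$ lies in $S_n$ and remains in the span after any one of $x_1,\ldots,x_n$ is deleted. The data is **dense** if $(\tau'-\tau)/d\to0$ in probability.

For dense data, a test point depends on a single training point only briefly. The standard basis example is not dense.

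**Proposition 1.** The data is dense in each of the following cases.

1. The law of $x_0$ is a mixture of $o(d)$ components. Each component is supported on a subspace and gives probability zero to all of its proper subspaces.
2. The measure $\nu$ is singular with respect to Lebesgue measure. This includes every piecewise linear $\mathcal L$.

For dense data, (3) is asymptotically tight:
$$
\mathcal L(t)=\lim_{d\to\infty}\ \sup_U\Big(t\,\mathbb P(x_0\in U)-\frac{\dim U}{d}\Big).
$$

The last formula is an asymptotic analogue of Rado's rank formula [14]. It gives the kinks directly in terms of the population. In case 1, the subspaces can be in any position and the components need not be Gaussian.

**Theorem 4 (Superposition of Double Descent Curves).** For dense data and every $t>0$,
$$
\mathcal R(t)\ \ge\ \Psi_\nu(t):=\int\frac{\min(t,\zeta)}{|t-\zeta|}\,\nu(d\zeta).
$$
Conversely, let $\nu$ be any probability measure on $[0,\infty)$ with mean at most one, and let $t>0$. There is dense data with $\mathcal L''=\nu$ for which the minimum norm estimator, with $\beta=0$, has $R_{\lfloor td\rfloor}\to\Psi_\nu(t)$ in probability. If $\nu$ has finite support, one sequence of distributions achieves this for all $t$.

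The integrand is the classical curve (1) with its peak moved to $\zeta$. Thus each test point contributes, on average, at least a classical double descent curve centered at its own entry time.

**Connection to Prior Double Descent Theory.** For data in general position, $\nu=\delta_1$. We recover the limiting form of the bounds in [3, 5], now with exponentially high probability.

For the mixture in [4], $\nu=\pi_2\delta_0+\pi_1\delta_{1/\pi_1}$ with $\pi_2=1-\pi_1$. Hence
$$
\Psi_\nu(1/c)=\begin{cases}\dfrac{\pi_1c}{\pi_1-c}&c<\pi_1,\\[2mm] \dfrac{\pi_1^2}{c-\pi_1}&c>\pi_1.\end{cases}
$$
This is exactly the variance computed in [4]. By Proposition 1 and Theorem 4, no distribution with the same training curve does better.

Now replace the Gaussian by any density, and replace the line by any density on a subspace of dimension $\alpha d$, where $0<\alpha<\pi_2$. Then
$$
r_n/d\to\min\{1,\ \pi_1t+\min(\pi_2t,\alpha)\}.
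$$
So there are poles at $c=\pi_2/\alpha>1$ and at $c=\pi_1/(1-\alpha)<1$.

## 6 Ridge Regularization and Arbitrary Targets

The other example in [4] has input noise and a ridge penalty. The training objective constrains the risk in that setting too. Let $(x_i,y_i)$ be I.I.D. with any joint law such that $\mathbb Ey_0^2<\infty$. For $\mu>0$, let $\hat\beta_n$ minimize $\|y-X_n^T\hat\beta\|^2+\mu^2\|\hat\beta\|^2$. Let $F_n$ be the expected minimum value, and let $\Delta_n=F_{n+1}-F_n$.

**Theorem 5 (Ridge Regression).** If $m<n$ and $\Delta_m<\Delta_n$, then
$$
\mathbb E\big(y_0-x_0^T\hat\beta_n\big)^2\ \ge\ \frac{(m+1)(\Delta_n-\Delta_m)^2}{4\,(F_{n+1}-F_{m+1})}.
$$

Suppose the slopes $\Delta_k$ are bounded and rise by a fixed amount between $m$ and $n$. Then the expected test error is at least of order $m/(n-m)$, whatever the alignment between the targets and the singular vectors of the data. This inequality does not determine the location $c=1/(1+\mu^2)$ of the finite peak in [4].

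## 7 Conclusion

The second derivative of the training error is the law of the time at which a test point enters the span of the training data. Its atoms are poles of the risk, for every distribution and every least squares solution. Under Assumption 2, an under-parameterized pole appears as soon as the model cannot fit $d$ points with vanishing average error. For dense data, the training curve determines the smallest attainable risk exactly.

Our general results are lower bounds. They do not assert that the risk is finite between kinks. Nearly degenerate data can have further peaks that the unregularized training curve does not record, as with the separated eigenvalue scales in [7]. Finding a sharp distribution-free bound for those peaks, perhaps from the training curves at all ridge levels, remains open.

## Appendix A: Proofs

We use McDiarmid's inequality [15]. If a function $Y$ of $n$ independent variables changes by at most $C$ when one variable is replaced, then each of the events $\pm(Y-\mathbb EY)\ge\epsilon$ has probability at most $\exp(-2\epsilon^2/(nC^2))$.

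### A.1 Common Steps

#### Step 1: Decompose the span

In a finite family of vectors, call an index **isolated** if its vector is not in the span of the others. The **core** is the span of the non-isolated vectors. Write $J_m$ and $C_m$ for the isolated indices and the core of $x_1,\ldots,x_m$. No linear relation involves an isolated vector, so
$$
S_m=C_m\oplus\bigoplus_{j\in J_m}\mathbb Rx_j .
$$
Call $j$ **pivotal** for $x\in S_m$ if deleting $x_j$ removes $x$ from the span. This happens exactly when $j\in J_m$ and $x$ has a nonzero coefficient on $x_j$. Hence the core consists of the vectors of the span that have no pivotal index. The cores increase with $m$, so $x_0\in C_m$ if and only if $\tau'\le m$.

Put
$$
p_m=\mathbb P(\tau=m),\qquad \gamma_m=\mathbb P(\tau\le m<\tau').
$$
For $j\le m$, exchangeability and a union bound give
$$
\mathbb P(j\in J_m)=\mathbb P(\tau\ge m),\qquad \mathbb P(x_0\in S_m,\ j\text{ is pivotal for }x_0)=p_m,\qquad \gamma_m\le mp_m. \tag{4}
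$$

#### Step 2: Whiten the data

Every minimizer satisfies $X_n^T(\hat\beta_n-\beta)=X_n^\dagger X_n\xi$. Let $\bar X=(\Sigma^\dagger)^{1/2}X_n$. The vector $\Sigma^{1/2}(\hat\beta_n-\beta)$ solves $\bar X^Tw=\bar X^\dagger\bar X\xi$, so its norm is at least $\|(\bar X^T)^\dagger\xi\|$. Averaging over the noise gives
$$
R_n\ge\operatorname{Tr}(\bar X^T\bar X)^\dagger.
$$
Whitening preserves all linear relations among the $x_i$. From now on, we replace the inputs by their whitened versions, viewed in the range of $\Sigma$. Thus $\mathbb E[x_0x_0^T]=I$, and $R_n\ge\operatorname{Tr}K^\dagger$ with $K=X_n^TX_n$.

#### Step 3: Express the coefficients of the test point in two ways

Let $a=X_n^\dagger x_0\in\mathbb R^n$.

First, let $z_i$ be the projection of $x_i$ onto $S_{n-1}^\perp$. If $z_n\neq0$, then the last row of $X_n^\dagger$ is $z_n^T/\|z_n\|^2$. Hence
$$
a_n=\frac{\langle z_n,z_0\rangle}{\|z_n\|^2},\qquad \mathbb E[a_n^2\mid X_n]=(K^\dagger)_{nn}=\frac1{\|z_n\|^2}. \tag{5}
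$$

Second, let $Q$ be the orthogonal projection onto the kernel of $[x_0\ x_1\ \cdots\ x_n]$, with columns $q_0,\ldots,q_n$. The $i$th coordinate of a kernel vector is its inner product with $q_i$. So, for $0\le m\le n$,
$$
q_0\in\operatorname{span}(q_{m+1},\ldots,q_n)\iff x_0\notin S_m\iff\tau>m. \tag{6}
$$
If $\tau\le n$, then $(1,-a)$ is the shortest kernel vector whose coordinate $0$ equals one. It therefore equals $q_0/\|q_0\|^2$, and
$$
a_n=-\frac{\langle q_0,q_n\rangle}{\|q_0\|^2},\qquad 1+\|a\|^2=\frac1{\|q_0\|^2}. \tag{7}
$$

Set $v=\|a\|^2$ if $\tau\le n$, and $v=0$ otherwise. Set $\omega=n/\|z_n\|^2$ if $z_n\ne0$, and $\omega=0$ otherwise. The **leverages** are $\ell_i=1-\|q_i\|^2$. By (7), $\ell_0=v/(1+v)$ if $\tau\le n$, and $\ell_0=1$ otherwise.

For $M>0$, define the events
$$
\mathcal A_M=\{\tau\le n,\ v\le M\},\qquad \mathcal B_M=\{0<\omega\le M\}.
$$
Exchangeability and (5) give
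$$
n\,\mathbb E[a_n^2;\mathcal A_M]=\mathbb E[v;\,v\le M],\qquad n\,\mathbb E[a_n^2;\mathcal B_M]=\mathbb E[\omega;\,\omega\le M]. \tag{8}
$$
On $\mathcal B_M$, $a_n\ne0$ implies $z_0\ne0$. Therefore
$$
\mathcal A_M\cap\mathcal B_M\cap\{a_n\ne0\}\ \subset\ \{\tau=n<\tau'\}. \tag{9}
$$

#### Step 4: Pass from probability to truncated expectations

Fix $t>0$ and a number $b$ that fails the property in Definition 2. Along some subsequence, we then have
$$
n/d\to t,\qquad \mathbb P(R_n\le b)\ge e^{-\alpha_dd},\qquad 1/d\le\alpha_d\to0. \tag{10}
$$
To prove $\mathcal R(t)\ge B$, it suffices to show that (10) implies $b\ge B$.

**Lemma 1.** Under (10), the sequences $v$ and $\omega$ are tight, and for every $M$,
$$
\limsup_{d\to\infty}\ n\,\mathbb E[a_n^2;\mathcal A_M\cup\mathcal B_M]\le b .
$$

*Proof.* Let $\lambda=\alpha_d^{1/4}d$, so that $\lambda\to\infty$ and $\lambda/n\to0$. Let $f(w)=1/(w+\lambda)$ for $w>0$, and let $f(0)=0$. Put
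$$
Y_n=\operatorname{Tr}f(K)=\operatorname{Tr}(X_nX_n^T+\lambda I)^{-1}-\frac{\operatorname{rank}\Sigma-r_n}{\lambda},\qquad G_n=\mathbb EY_n .
$$
Adding a column lowers the first term by at most $1/\lambda$, by interlacing, and raises $r_n$ by at most one. So it changes $Y_n$ by at most $1/\lambda$, and replacing a column changes $Y_n$ by at most $2/\lambda$. Since $Y_n\le R_n$, McDiarmid's inequality and (10) give
$$
G_n\le b+\sqrt{2n\alpha_dd}\,/\lambda=b+o(1).
$$
We also have $G_{n\pm1}=G_n+o(1)$.

Let $\phi(w)=\sqrt{w/(w+\lambda)}$, $\tilde a=\phi(K)a$ and $\tilde v=\|\tilde a\|^2$. Then
$$
\mathbb E[aa^T\mid X_n]=K^\dagger,\qquad \mathbb E[\tilde a\tilde a^T\mid X_n]=f(K),\qquad \tilde v=x_0^Tf(X_nX_n^T)x_0 .
$$
In particular, $n\,\mathbb E\tilde a_n^2=\mathbb E\tilde v=G_n$. By the triangle inequality in $L^2$, the stated bound follows if $n\,\mathbb E[(a_n-\tilde a_n)^2;\mathcal E]\to0$ for $\mathcal E=\mathcal A_M$ and for $\mathcal E=\mathcal B_M$. In both cases we use $(1-\phi)^2\le1-\phi^2$.

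*The event $\mathcal A_M$.* Let $H=\sum_{i=0}^nx_ix_i^T$. The numbers $\ell_i-x_i^T(H+\lambda I)^{-1}x_i$ are nonnegative and exchangeable, and their sum is $\lambda\operatorname{Tr}f(H)$. On $\{\tau\le n\}$, the Sherman–Morrison formula gives $x_0^T(H+\lambda I)^{-1}x_0=\tilde v/(1+\tilde v)$. Hence
$$
\mathbb E\Big[\frac v{1+v}-\frac{\tilde v}{1+\tilde v};\ \tau\le n\Big]\le\frac{\lambda G_{n+1}}{n+1}\to0 .
$$
Since $\mathbb E\tilde v$ is bounded, $v$ is tight. Moreover,
$$
n\,\mathbb E[(a_n-\tilde a_n)^2;\mathcal A_M]=\mathbb E[\|a-\tilde a\|^2;\mathcal A_M]\le\mathbb E[v-\tilde v;\mathcal A_M]\le(1+M)^2\,o(1).
$$

*The event $\mathcal B_M$.* If $z_n\ne0$, then the $n$th coordinate vector is orthogonal to $\ker K$. The Schur complement formula gives
$$
f(K)_{nn}=\big((K+\lambda I)^{-1}\big)_{nn}=\frac1{\|z_n\|^2+\lambda+\lambda\,x_n^Tf(X_{n-1}X_{n-1}^T)x_n}.
$$
Let $\tilde\omega=nf(K)_{nn}$. Then $\mathbb E\tilde\omega=G_n$ and
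$$
\mathbb E\Big[\frac1{\tilde\omega}-\frac1\omega;\ z_n\ne0\Big]\le\frac{\lambda(1+G_{n-1})}{n}\to0 .
$$
Hence $\omega$ is tight. Since $\mathcal B_M$ depends only on $X_n$,
$$
n\,\mathbb E[(a_n-\tilde a_n)^2;\mathcal B_M]\le\mathbb E[\omega-\tilde\omega;\mathcal B_M]\le M^2\,o(1).\qquad\square
$$

Pass to a further subsequence along which $v$ and $\omega$ converge in law to finite random variables $V$ and $\Omega$. By (9) and exchangeability,
$$
n\,\mathbb E[a_n^2;\mathcal A_M\cap\mathcal B_M]\le\mathbb E[v;\ v\le M,\ \tau\le n<\tau']\le M\gamma_n.
$$
Using (8) and Lemma 1, and letting $M\to\infty$, we obtain
$$
b\ge\max(\mathbb EV,\mathbb E\Omega),\qquad\text{and}\qquad b\ge\mathbb EV+\mathbb E\Omega\ \text{ if }\gamma_n\to0. \tag{11}
$$

### A.2 Proof of Theorem 1

The **nullity** of a finite family is its number of nonzero vectors minus its rank. Equivalently, it is the number of nonzero vectors that lie in the span of their predecessors. The next lemma adapts a standard rank bound for matrices close to the identity; see [16].

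**Lemma 2.** Let $w_1,\ldots,w_s$ be vectors, and split the indices of the nonzero ones into a good set and a bad set. Let $\theta_{ij}=1/2$ if $w_i,w_j$ are nonzero and parallel, and let $\theta_{ij}=1$ otherwise. Then the nullity is at most
$$
\#\{\text{bad indices}\}+\sum_{i\text{ good}}\ \sum_{j\ne i}\theta_{ij}\frac{\langle w_i,w_j\rangle^2}{\|w_i\|^4}.
$$

*Proof.* By the AM–GM inequality, an unordered pair of good indices contributes at least $2\theta_{ij}\cos^2(w_i,w_j)$ to the sum. In particular, a parallel pair contributes at least one.

Discard the zero vectors and delete the bad vectors. Then delete one member of a parallel pair until no such pair remains. Each deletion lowers the nullity by at most one, and is paid for by a bad index or by that pair.

Let $\Gamma$ be the Gram matrix of the remaining vectors after normalization. Their nullity is the multiplicity of the eigenvalue $-1$ of $\Gamma-I$. It is therefore at most $\|\Gamma-I\|_F^2=\sum_{i\neq j}\cos^2(w_i,w_j)$, where the sum is over the remaining vectors. $\square$

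Assume (10). Take $0<h<t$ and $k=\lfloor hd\rfloor$, and let $\theta=1-\frac12\mathbf 1\{\tau=n\}$.

First apply Lemma 2 to $z_n,\ldots,z_{n+k}$, calling $i$ bad if $0<\|z_i\|^2<n/M$. The expected nullity is $\sum_{j=0}^k\mathbb P(n\le\tau<n+j)$. The vectors $z_0,z_n$ are nonzero and parallel exactly when $\tau=n$. By (5) and exchangeability,
$$
\mathbb E[(k-|\tau-n|)_+;\tau\ge n]\le(k+1)\,\mathbb P(\omega>M)+k(k+1)\,\mathbb E[\theta a_n^2;\mathcal B_M].
$$

Next apply it to $q_0,\ldots,q_k$, calling $i$ bad if $0<\|q_i\|^2<1/(1+M)$. By (6) and exchangeability, the expected nullity is $\sum_{j=0}^k\mathbb P(n-j<\tau\le n)$. The vectors $q_0,q_n$ are nonzero and parallel exactly when $\tau=n$. By (7),
$$
\mathbb E[(k-|\tau-n|)_+;\tau\le n]\le(k+1)\,\mathbb P(v>M)+k(k+1)\,\mathbb E[\theta a_n^2;\mathcal A_M].
$$

By (9), we have $\theta a_n^2(\mathbf 1_{\mathcal A_M}+\mathbf 1_{\mathcal B_M})\le a_n^2\mathbf 1_{\mathcal A_M\cup\mathcal B_M}$. Add the two inequalities and divide by $d$. Let $d\to\infty$ and then $M\to\infty$. Lemma 1 gives
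$$
\mathbb E(h-|T-t|)_+\le h^2b/t .
$$
The left side equals $\mathcal L(t+h)-2\mathcal L(t)+\mathcal L(t-h)$. The case $h=t$ follows by continuity. $\square$

### A.3 Comparing Leverages and Distances with the Entry Time

The sharp constants in Theorems 2 and 4 come from the following finite sample bound. We use the convention $n/0=\infty$.

**Lemma 3.** Let $N=n+1$, $m\ge0$, $s=|m-n|+1$, and $\varepsilon_m=\min(\gamma_m,sp_m)$.

1. If $m\le n$, then $\ \mathbb E\big(s-\frac N{1+v}\big)_+\ge\mathbb E[(\tau-m)_+;\tau\le n]-s\varepsilon_m$.
2. If $m\ge n$, then $\ \mathbb E\big(s-\frac n\omega\big)_+\ge\mathbb E[(m-\tau)_+;\tau\ge n]-s\varepsilon_m$.

*Proof of part 1.* Here $s=N-m$. Consider the leverages $\ell_1,\ldots,\ell_N$ of the sample $x_1,\ldots,x_N$. Each has the law of $\ell_0$ from Step 3. Using (2) for the second identity, we have
$$
\mathbb E\sum_{i=1}^N\Big(\ell_i-\frac mN\Big)_+=\mathbb E\Big(s-\frac N{1+v}\Big)_++s\,\mathbb P(\tau>n),
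$$
$$
\mathbb E[r_N-r_m]=\mathbb E[(\tau-m)_+;\tau\le n]+s\,\mathbb P(\tau>n).
$$
So it suffices to compare the two left sides.

The leverages are the diagonal entries of the projection $X_N^T(X_NX_N^T)^\dagger X_N$, and they sum to $r_N$. For any subspace $U$, the principal submatrix indexed by $\{i:x_i\in U\}$ has norm at most one and rank at most $\dim U$. Hence $\sum_{x_i\notin U}\ell_i\ge r_N-\dim U$.

Choose $J'\subset J_m$ and let $U=\operatorname{span}(x_i:i\le m,\ i\notin J')$. Then $\dim U=r_m-|J'|$, and the indices $i\le m$ with $x_i\notin U$ are exactly those in $J'$. Summing $\ell_i-m/N$ over the points outside $U$ gives
$$
\sum_{i=1}^N\Big(\ell_i-\frac mN\Big)_+\ \ge\ r_N-r_m+\frac sN|J'|-\frac mN\,\#\{m<j\le N:x_j\notin U\}. \tag{12}
$$
We make two choices of $J'$.

First take $J'=J_m$, so that $U=C_m$. By (4), the last two terms of (12) have total expectation
$$
\frac{sm}N\big(\mathbb P(\tau\ge m)-\mathbb P(\tau'>m)\big)\ge-s\gamma_m .
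$$

Next obtain $J'$ from $J_m$ by removing every index that is pivotal for some $x_j\in S_m$ with $m<j\le N$. For $m<j\le N$, we then have $x_j\notin U$ if and only if $x_j\notin S_m$. By (4) and a union bound, $\mathbb E|J'|\ge m(\mathbb P(\tau\ge m)-sp_m)$. The last two terms of (12) now have total expectation at least
$$
\frac{sm}N\big(\mathbb P(\tau\ge m)-sp_m-\mathbb P(\tau>m)\big)\ge-s^2p_m .
$$
The better of the two choices proves part 1.

*Proof of part 2.* Let $U$ be the core of the $s$ vectors $z_n,\ldots,z_m$. An index is isolated in this family exactly when it belongs to $J_m$. By (2) and (4),
$$
\mathbb E\dim U=\mathbb E[r_m-r_{n-1}]-s\,\mathbb P(\tau\ge m)=\mathbb E[\tau-n+1;\ n\le\tau<m].
$$
On $\{n\le\tau\le m\}$, the vector $z_0$ is nonzero. It lies in $U$ unless one of the indices $n,\ldots,m$ is pivotal for $x_0\in S_m$. That exception has probability at most $\gamma_m$, and also at most $sp_m$. Hence
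$$
\mathbb P(0\ne z_0\in U)\ge\mathbb P(n\le\tau\le m)-\varepsilon_m .
$$
The vector $x_0$ is isotropic and independent of $U\subset S_{n-1}^\perp$. Therefore
$$
\mathbb E[\|z_0\|^2;\,z_0\in U]\le\mathbb E\|P_Ux_0\|^2=\mathbb E\dim U.
$$
Finally, $z_0$ and $z_n$ have the same law, so
$$
\mathbb E\Big(s-\frac n\omega\Big)_+\ge\mathbb E[s-\|z_0\|^2;\ 0\ne z_0\in U]\ge\mathbb E[m-\tau;\ n\le\tau\le m]-s\varepsilon_m.\qquad\square
$$

**The limiting form.** Assume (10), with $V$ and $\Omega$ as in (11). Pass to a further subsequence along which the law of $\tau/d$ restricted to $\{\tau\le n\}$ converges to a measure $\nu_-$. Put $\nu_+=\nu-\nu_-$. These measures are supported on $[0,t]$ and $[t,\infty)$, respectively. For $\zeta>0$, define
$$
\bar\varepsilon(\zeta)=\lim_{\eta\downarrow0}\ \limsup_{d\to\infty}\ \min_{|m-\zeta d|\le\eta d}\varepsilon_m .
$$
Apply Lemma 3 at a minimizing $m$, with $\zeta=t-u$ in part 1 and $\zeta=t+u$ in part 2. Divide by $d$, let $d\to\infty$, and then let $\eta\downarrow0$. This gives
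$$
\mathbb E\Big(u-\frac t{1+V}\Big)_+\ge\int(u-|\zeta-t|)_+\,\nu_-(d\zeta)-u\,\bar\varepsilon(t-u)\qquad(0<u<t), \tag{13}
$$
$$
\mathbb E\Big(u-\frac t\Omega\Big)_+\ge\int(u-|\zeta-t|)_+\,\nu_+(d\zeta)-u\,\bar\varepsilon(t+u)\qquad(u>0). \tag{14}
$$

We bound $\bar\varepsilon$ in two ways, each time bounding a minimum by an average. Let $g$ be the density of the absolutely continuous part of $\nu$. We have
$$
\limsup_{d\to\infty}\ \min_{|m-\zeta d|\le\eta d}\ d\,p_m\le\frac{\nu([\zeta-\eta,\zeta+\eta])}{2\eta}.
$$
By the Lebesgue differentiation theorem,
$$
\bar\varepsilon(\zeta)\le|\zeta-t|\,g(\zeta)\quad\text{for almost every }\zeta. \tag{15}
$$
For dense data, $\sum_{|m-\zeta d|\le\eta d}\gamma_m\le\mathbb E\min(\tau'-\tau,\,2\eta d+1)=o(d)$. Hence
$$
\bar\varepsilon\equiv0\quad\text{for dense data}. \tag{16}
$$

We will integrate (13) and (14) using the identity
$$
\int_0^H\frac{2(u-w)_+}{u^3}\,du=\frac1w\Big(1-\frac wH\Big)_+^2 \qquad (w\ge0,\ 0<H\le\infty). \tag{17}
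$$

### A.4 Proof of Theorem 2

Let $t\ne t_0$ be close to $t_0$. Put $h=|t-t_0|$ and $H=\sqrt h$, so that $h<H<t$. Assume (10).

Use (13) if $t>t_0$, and use (14) if $t<t_0$. The relevant measure $\nu_\pm$ has an atom of size $\kappa$ at distance $h$ from $t$. By (15), the right side of the chosen inequality is at least $\kappa(u-h)-u^2g(t\pm u)$ for almost every $u\in(h,H)$.

Multiply by $2t/u^3$ and integrate over $(h,H)$. By (17), the left side integrates to at most $\mathbb E[V^2/(1+V)]\le\mathbb EV$ in the first case, and to at most $\mathbb E\Omega$ in the second. By (11),
$$
b\ \ge\ \frac th\left(\kappa\Big(1-\frac hH\Big)^2-2\int_{t-H}^{t+H}g(\zeta)\,d\zeta\right). \tag{18}
$$
Thus $\mathcal R(t)$ is at least the right side. Since $g$ is integrable, the expression in the outer parentheses tends to $\kappa$ as $t\to t_0$.

Now let $t=t_0$ and assume (10). One of $\nu_-$ and $\nu_+$ has an atom of size at least $\kappa/2$ at $t$. The same argument gives (18), with $\kappa/2$ in place of $\kappa$, for every small $h$. Letting $h\to0$ shows that no finite $b$ satisfies (10). Hence $\mathcal R(t_0)=\infty$. $\square$

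### A.5 Proof of Theorem 3

Let $\bar r(t)=\mathbb E\min(T,t)=t-\mathcal L(t)$, so that $\bar r\le\mathbb ET\le1$. Replacing a column changes the rank by at most one. By (2) and McDiarmid's inequality, $r_n/d\to\bar r(t)$ in probability whenever $n/d\to t$.

If $r_n<d$, then $S_n$ lies in a hyperplane. Assumption 2 therefore gives $\mathbb P(\tau>n)\ge\delta\,\mathbb P(r_n<d)$. Taking $n=\lceil td\rceil$, we find that $\mathbb P(T\ge t)\ge\delta$ whenever $\bar r(t)<1$.

So $\bar r$ has slope between $\delta$ and $1$ until it reaches one, which happens at $t_*$. This gives $1\le t_*\le1/\delta$. It also gives part 3, because $\mathcal L(1)=\bar r(t_*)-\bar r(1)$.

Since $\mathbb E\min(T,t_*)=1\ge\mathbb ET$, we have $T\le t_*$ almost surely. Letting $t\uparrow t_*$ in $\mathbb P(T\ge t)\ge\delta$ gives $\nu(\{t_*\})\ge\delta$. Theorem 2 now proves part 1.

At $n=\lceil t_*d\rceil$, the rank is $d-o(d)$ in probability. Until it equals $d$, each new point raises it with conditional probability at least $\delta$. So, for $t>t_*$, the rank at $\lceil td\rceil$ equals $d$ with probability tending to one. From then on the minimizer is unique and, in the original coordinates, $R_n=\operatorname{Tr}(\Sigma(X_nX_n^T)^{-1})$. This is non-increasing in $n$, which proves part 2. $\square$

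### A.6 Proof of Proposition 1

*Case 1.* Let the components have subspaces $U_1,\ldots,U_k$ and positive weights $\pi_1,\ldots,\pi_k$. Almost surely, whenever a point from component $l$ lies in the span of finitely many other points, that span contains $U_l$.

Suppose $x_0$ comes from component $l$, so that $U_l\subset S_\tau$. Let $j$ be the first index after $\tau$ from component $l$. Then $x_j\in S_{j-1}$. Choose a minimal set $I\subset\{1,\ldots,j-1\}$ whose vectors span $x_j$. By minimality, no index of $I$ is isolated among the first $j$ points. Hence
$$
x_0\in U_l\subset\operatorname{span}(x_i:i\in I)\subset C_j,
$$
and $\tau'\le j$. Given $l$, the wait $j-\tau$ has mean $1/\pi_l$. Therefore $\mathbb E[\tau'-\tau]\le k=o(d)$.

*Case 2.* Fix $A,\epsilon>0$. There is a finite union $O$ of open intervals with total length below $\epsilon$ and $\nu(O)>1-\epsilon$. Use $\gamma_m\le1$ when $m/d\in O$, and $\gamma_m\le mp_m$ otherwise. This gives
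$$
\limsup_{d\to\infty}\frac1d\sum_{m<Ad}\gamma_m\le\epsilon+A\epsilon .
$$
The sum equals $\mathbb E[\min(\tau',\lceil Ad\rceil)-\min(\tau,\lceil Ad\rceil)]$, which is therefore $o(d)$ for each $A$. Since $\tau/d$ is tight, the data is dense.

*The formula for $\mathcal L$.* By Step 1, $n-r_n=n-|J_n|-\dim C_n$. Using (4),
$$
L_n=n\,\mathbb P(\tau<n)-\mathbb E\dim C_n\le\mathbb E\big[n\,\mathbb P(x_0\in C_n\mid X_n)-\dim C_n\big]+n\gamma_n .
$$
So the supremum over $U$ of the right side of (3) is within $n\gamma_n$ of $L_n$. For every $\eta>0$,
$$
\gamma_n\le\mathbb P(n-\eta d\le\tau\le n)+\mathbb P(\tau'-\tau>\eta d).
$$
Hence, for dense data,
$$
\gamma_n\to0\quad\text{whenever } n/d\to t\text{ and }\nu(\{t\})=0. \tag{19}
$$
This proves the formula at all such $t$. For each $d$, the supremum is $1$-Lipschitz in $t$, so the formula holds for all $t$. $\square$

### A.7 Proof of Theorem 4

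*Lower bound.* Assume (10). By (16), the error terms in (13) and (14) vanish, and (13) extends to $u=t$ by continuity.

Integrate (14) against $2t\,u^{-3}du$ on $(0,\infty)$. By (17),
$$
\mathbb E\Omega\ge\int\frac t{\zeta-t}\,\nu_+(d\zeta).
$$
For $0\le w\le t$, (17) also gives
$$
\int_0^t\frac{2t(u-w)_+}{u^3}\,du+\frac{t-w}{t}=\frac tw-1 .
$$
Apply this with $w=t/(1+V)$ and with $w=t-\zeta$. Then (13) yields
$$
\mathbb EV\ge\int\frac\zeta{t-\zeta}\,\nu_-(d\zeta).
$$
If $\nu(\{t\})>0$, then one of these two integrals is infinite. This contradicts (11), so $\mathcal R(t)=\infty$. Otherwise, (19) and (11) give $b\ge\mathbb EV+\mathbb E\Omega\ge\Psi_\nu(t)$.

*Equality for finite support.* Let $\nu=\sum_j\kappa_j\delta_{t_j}$ with $\sum_j\kappa_jt_j\le1$. Choose orthogonal subspaces $U_j\subset\mathbb R^d$ of dimensions $d_j=\lfloor\kappa_jt_jd\rfloor$. With probability $\kappa_j$, let $x_0$ be a standard Gaussian vector in $U_j$.

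A test point from component $j$ enters the span when the $d_j$th training point from that component arrives. So $\tau/d$ converges in law to $\nu$. The data is dense by Proposition 1.

Let $Z_j$ be the $d_j\times n_j$ matrix of training points from component $j$. For $\beta=0$, the minimum norm estimator has $R_n=\sum_j\kappa_j\operatorname{Tr}(Z_j^TZ_j)^\dagger$. Suppose $t$ is not one of the $t_j$. With probability tending to one, $|n_j-d_j|\ge2$ for all $j$. The mean of the inverse Wishart distribution then gives
$$
\mathbb E[R_n\mid(n_j)_j]=\sum_j\kappa_j\frac{\min(n_j,d_j)}{|n_j-d_j|-1}\ \to\ \Psi_\nu(t)\quad\text{in probability}.
$$
Thus there are events $\mathcal E_d$ with $\mathbb P(\mathcal E_d)\to1$ and $\mathbb E[R_n;\mathcal E_d]\le\Psi_\nu(t)+o(1)$. The lower bound gives $\mathbb E(\Psi_\nu(t)-R_n)_+\to0$. Together these imply $\mathbb E[\,|R_n-\Psi_\nu(t)|\,;\mathcal E_d]\to0$, so $R_n\to\Psi_\nu(t)$ in probability. If $t$ is one of the $t_j$, the lower bound alone gives $R_n\to\infty$.

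*Equality in general.* Let $\nu_k$ be the empirical measure of $k$ independent draws from $\nu$. By the strong law of large numbers, we can fix a realization with three properties: $\nu_k\to\nu$ weakly, the means converge, and $\Psi_{\nu_k}(t)\to\Psi_\nu(t)$ in $[0,\infty]$. Moving a vanishing fraction of the mass to zero makes each mean at most one and preserves these limits.

Apply the finite support construction to $\nu_{k(d)}$, where $k(d)=o(d)$ tends to infinity slowly enough. Then $\tau/d$ converges in law to $\nu$, and $R_{\lfloor td\rfloor}\to\Psi_\nu(t)$ in probability. The data is dense by Proposition 1. $\square$

### A.8 Proof of Theorem 5

Here the data is not whitened. Put
$$
e_n=y_0-x_0^T\hat\beta_n,\qquad w_n=\frac1{1+x_0^T(X_nX_n^T+\mu^2I)^{-1}x_0},\qquad \rho_n=w_ne_n .
$$
Add $(x_0,y_0)$ to the first $n$ training points, and call the new minimizer $\beta_n'$. By the Sherman–Morrison formula, its residual at $x_0$ is $\rho_n$, and the minimum value rises by $w_ne_n^2$. Thus $\Delta_n=\mathbb E[\rho_n^2/w_n]\ge0$. Since $w_m\le w_n$,
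$$
\frac{\rho_n^2}{w_n}-\frac{\rho_m^2}{w_m}\le\frac{\rho_n^2-\rho_m^2}{w_n}\le2e_n(\rho_n-\rho_m).
$$
We may assume $\mathbb Ee_n^2<\infty$. By Cauchy–Schwarz,
$$
(\Delta_n-\Delta_m)^2\le4\,\mathbb E[e_n^2]\ \mathbb E(\rho_n-\rho_m)^2. \tag{20}
$$

Consider the objective on the points $0,\ldots,m$. It is quadratic and is minimized at $\beta_m'$. So its value at $\beta_n'$ exceeds its minimum by at least $\sum_{i=0}^m(x_i^T(\beta_n'-\beta_m'))^2$. That value is also at most the minimum of the objective on the points $0,\ldots,n$. Taking expectations and using the exchangeability of the points $0,\ldots,m$, we get
$$
(m+1)\,\mathbb E(\rho_n-\rho_m)^2\le F_{n+1}-F_{m+1}.
$$
Substituting this into (20) proves the theorem. $\square$
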